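# Gaussian MAC Resolvability With Many Transmitters: Four Codewords Versus Five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resolvability for the Gaussian multiple-access channel (MAC) at a fixed total signal-to-noise ratio when the number $K$ of transmitters grows with the block length $n$. Each transmitter independently sends one of at most $M$ equally likely codewords, and the output must approach white Gaussian noise in variational distance. For $M=2,3,4$, this is possible if and only if $K/n^{4/3}\to\infty$. For $M=5$, already $n(\log n)^{O(1)}$ transmitters suffice. We also determine the limiting distance of the best codes for $M=2$, and show that the sum rate $(K\log M)/n$ can stay bounded if and only if $K=O(n/\log n)$.

## I. Introduction

### A. Motivation

Frey, Bjelaković and Stańczak [1] show that two transmitters which never communicate can make the output of a MAC nearly i.i.d. with any sum rate above $I(X,Y;Z)$. This is the rate that soft covering asks of a single transmitter controlling both inputs, so dividing the randomness in two costs nothing at first order. Results of this kind underlie secrecy on multiple-access wiretap channels [2].

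In a large network of simple devices, one would like to divide the randomness much further. How thinly can it be spread? In particular, if each device chooses among only a handful of waveforms, how many devices does it take to imitate white noise?

We study this question for the Gaussian MAC which, unlike a general finite-alphabet channel, has a canonical version for every number of transmitters. Counting random bits suggests that a number of devices proportional to the block length should suffice. We show that it does not, and that the order of growth changes abruptly between four and five codewords per device.

### B. Literature

Channel resolvability originates with Wyner [3] and Han and Verdú [4]. The multiple-access problem was introduced by Steinberg [5]. Its rate region for two transmitters and an i.i.d. target was characterized in [6]. Sultana and Chou [7] gave explicit codes for binary inputs and extended them to any fixed number of transmitters. We know of no earlier resolvability result in which this number grows with the block length.

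For reliable communication, a growing number of users was studied by Chen, Chen and Guo [8] and by Polyanskiy [9]. Ravi and Koch [10] found a transition at order $n/\log n$ users for the capacity per unit energy. The same scale appears in our Theorem 6.

With two codewords per transmitter, the output is a noisy linear image of the discrete cube. Gaussian approximations of random linear images were given by Meckes [11] and Reeves [12]. Their bounds cover much more general vectors but require $n=O(\log K)$. Weighted sums in one dimension, where the fourth cumulant limits the accuracy, were treated by Klartag and Sodin [13]. Our converses concern arbitrary codebooks.

Several of our tools have known ancestors. The largest kurtosis of $M$ equally likely points is classical [14], and it first exceeds the Gaussian value at $M=5$. Lemma 9 uses the idea of Sapogov's stability estimate for Cramér's theorem [15]. Michelen and Sahasrabudhe [16] use harmonic functions to relate zeros to cumulants. Lemma 8 is an equal-weight quadrature argument in the spirit of Seymour and Zaslavsky [17] and Kane [18]. The proof of Theorem 5 borrows the contraction criterion of Nualart and Peccati [19] and Janson's second-moment identification of a limiting likelihood ratio [20].

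### C. Overview and Outline

A codebook with at most four equally likely codewords has a nonpositive fourth cumulant in every direction. The contributions of different transmitters therefore cannot cancel, and a quartic test detects them unless $K/n^{4/3}\to\infty$. With five codewords, cancellation becomes possible. Our main construction shows that polynomially many (in $t$) such transmitters can cancel all cumulants of orders $3$ to $2t+1$ at once.

Section II contains the model and the known results that we use. Section III states and proves the theorems, except for one calculation deferred to the appendix.

## II. Notation, Definitions and Prerequisites

Logarithms are natural, and $\mathcal Q$ is the tail function of the standard normal distribution. The letters $C,c$ denote positive constants which may change from line to line and never depend on $n$, $K$ or the code. For vectors and tensors, $\langle\cdot,\cdot\rangle$ is the bilinear pairing and $\|\cdot\|$ is the Euclidean norm. The operator norm is $\|\cdot\|_{\rm op}$.

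Fix $s\in(0,1)$. The *channel* is
$$Z=X_1+\dots+X_K+N\in\mathbb R^n,\qquad N\sim\mathcal N(0,(1-s)I).$$
The *target* is $q=\mathcal N(0,I)$, the output induced by independent inputs $\mathcal N(0,(s/K)I)$. For these inputs, the mutual information per channel use is $R_s:=-\frac12\log(1-s)$.

An *$(n,K,M)$-code* consists of $K$ codebooks, each a nonempty sequence of at most $M$ points of $\mathbb R^n$. As in [1], repetitions are allowed, each $X_k$ is uniform on its codebook, and $X_1,\dots,X_K,N$ are independent. The *sum rate* is $(K\log M)/n$. We write $p$ for the distribution of $Z$ and call $\|p-q\|_{\rm TV}=\sup_E|p(E)-q(E)|$ the *distance* of the code. Let
$$\delta(n,K,M):=\inf\|p-q\|_{\rm TV},$$
where the infimum ranges over all $(n,K,M)$-codes. It is nonincreasing in $M$, and also in $K$, since a transmitter may always send $0$.

The *Hermite tensors* are defined by $e^{\langle w,z\rangle-\langle w,w\rangle/2}=\sum_j\langle H_j(z),w^{\otimes j}\rangle/j!$. For a code and $w\in\mathbb C^n$, put
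$$F(w):=\mathbb E_p\,e^{\langle w,Z\rangle-\langle w,w\rangle/2},\qquad \log F(w)=\sum_{j\ge1}\frac{\langle D_j,w^{\otimes j}\rangle}{j!}\ \text{ near }0. \tag{1}$$
Thus $D_j$ is the difference of the $j$-th cumulant tensors of $p$ and $q$. In particular, $D_2=\Sigma-sI$, where $\Sigma$ is the covariance of $\sum_kX_k$. Parseval's identity gives
$$\mathbb E_q(p/q)^2=\sum_{j\ge0}\frac{\|\mathbb E_pH_j\|^2}{j!}=\mathbb E|F(W)|^2, \tag{2}$$
where $W$ has i.i.d. circular complex Gaussian entries of unit variance.

Projecting $Z$ orthogonally onto a subspace gives the output of a shorter code, which we call a *projection*. This increases neither the distance nor any $\|D_j\|$. To *project out* some vectors means to project onto their orthogonal complement. Once the mean of $Z$ is projected out, we can center every codebook without changing $p$.

For vectors $y_l$ and a tensor $A$ of order $j\geq1$, the Cauchy–Schwarz inequality in $j-1$ of the indices gives
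$$\sum_l\langle A,y_l^{\otimes j}\rangle^2\le\Big\|\sum_ly_ly_l^T\Big\|_{\rm op}\max_l\|y_l\|^{2j-2}\,\|A\|^2. \tag{3}$$

Besides textbook facts from complex analysis and the Efron–Stein and Azuma–Hoeffding inequalities, we use the following results.

**Theorem 1 (Kolmogorov–Rogozin–Esseen Inequality [21]).** *Let $\xi_k$ be independent real random variables with independent copies $\xi_k'$. Then $\sum_k\xi_k$ lies in any given interval of length one with probability at most $C\big(\sum_k\mathbb E\min((\xi_k-\xi_k')^2,1)\big)^{-1/2}$, where $C$ is absolute.*

**Theorem 2 (Gaussian Concentration [22], [23]).** *Let $G$ be a standard Gaussian vector and let $\Psi$ be $\ell$-Lipschitz. Then, for $u>0$,*
$$\mathbb Ee^{\Psi(G)-\mathbb E\Psi(G)}\le\mathbb Ee^{\frac{\pi^2}{8}\|\nabla\Psi(G)\|^2},\qquad \mathbb P\big(\Psi(G)\ge\mathbb E\Psi(G)+u\big)\le e^{-u^2/(2\ell^2)}.$$

**Theorem 3 (Markov's Polynomial Inequality [24]).** *On an interval of length $\ell$, a polynomial $P$ of degree at most $t$ satisfies $\max|P'|\le(2t^2/\ell)\max|P|$. By duality, the same holds for polynomials with values in a normed space.*

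## III. Main Results

Throughout, $s$ is fixed, $K$ depends on $n$, and $n\to\infty$.

**Theorem 4.**

*(a) Let $M\in\{2,3,4\}$. Then $\delta(n,K,M)\to0$ if and only if $K/n^{4/3}\to\infty$, and $\delta(n,K,M)\to1$ if and only if $K/n^{4/3}\to0$.*

*(b) There is an absolute constant $A$ such that $\delta(n,K,5)\to0$ whenever $K\ge n(\log n)^A$.*

For one random bit per transmitter, we determine the whole transition.

**Theorem 5.** *If $K/n^{4/3}\to\gamma\in(0,\infty)$, then*
$$\delta(n,K,2)\to1-2\mathcal Q\left(\frac{s^2}{\sqrt{24\gamma^3}}\right).$$

In the next theorem, $M$ may depend on $n$.

**Theorem 6.**

*(a) There is $c_s>0$ such that, for all large $n$ and all $K,M$,*
$$\delta(n,K,M)\le\tfrac12\quad\Longrightarrow\quad K(\log M)^2\ge c_s\,n\log n.$$

*(b) Fix $\lambda>0$, $\rho\in(0,1]$ and $R>R_s+\big(\lambda-\frac12\log(1-\rho^2s)\big)/\rho$. If $K\le\lambda n/\log n$ and $M\ge e^{nR/K}$, then $\delta(n,K,M)\to0$.*

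Part (a) says that the squared sum rate is at least $c_s(K\log n)/n$. Combining this with part (b), where we may take $\rho=\sqrt\lambda$ for small $\lambda$, and with Theorem 4, we obtain the following.

**Corollary 1.** *Vanishing distance is possible at bounded sum rate if and only if $K=O(n/\log n)$. If $K=o(n/\log n)$, every sum rate above $R_s$ suffices. For fixed $M\ge5$, the number of transmitters needed lies between $c\,n\log n$ and $n(\log n)^A$, where $c$ depends on $s$ and $M$.*

**Remark 1.** Codebooks drawn i.i.d. from the input distribution, as in [1], fail for fixed $M$, however large $K$ is. The mean of their output has norm about $\sqrt{sn/M}$. It is independent of the centered codewords, so the expected variance of $Z$ in its direction is at most one. Hence the distance tends to one in probability.

**Remark 2.** The converses assume no power constraint. The codes of Theorem 5 have energy at most $(1+o(1))sn/K$ per codeword. Those of Theorem 4(b) have total average energy $sn$, which may be divided unequally. We do not determine the best exponent $A$, or the analogue of Theorem 5 for $M=3,4$.

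We prepare the proofs with nine lemmas. Lemmas 1–4 concern at most four codewords, Lemmas 5–8 give the construction with five, and Lemma 9 supplies the test for Theorem 6.

**Lemma 1 (Bound for cumulants).** *Let $\varepsilon,\theta\in(0,1)$. For large $n$, every $(n,K,4)$-code with distance $\Delta\le1-\varepsilon$ has a centered projection of dimension at least $(1-\theta)n$ with $\|D_j\|\le C_j\sqrt\Delta$ for all $j$. Here $C_j$ depends only on $j,\varepsilon,\theta$.*

*Proof.* Let $y_k$ be a longest difference of two codewords of transmitter $k$, and put $S=\sum_k\min(\|y_k\|^2,n)$. By averaging over the sphere, some unit vector $e$ satisfies $\sum_k\min(\langle y_k,e\rangle^2,1)\ge cS/n$. An interval of bounded length contains $\langle Z,e\rangle$ with $q$-probability $1-\varepsilon/2$, and hence with $p$-probability at least $\varepsilon/2$. Two independent copies of $X_k$ differ by $y_k$ with probability at least $1/16$. So Theorem 1 gives $S\le Cn$.

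Let $B$ be a large constant. At most $Cn/B$ transmitters have $\|y_k\|^2>B$. We project out the differences of their codewords, losing at most three dimensions for each. Now $\operatorname{tr}\Sigma\le Cn$, so at most $Cn/B$ eigenvalues of $\Sigma$ exceed $B$. We project out their eigenvectors and the mean. For large $B$, at least $(1-\theta)n$ dimensions remain.

In the projected code, the differences $y$ of two codewords from a common codebook satisfy $\|y\|^2\le B$ and $\|\sum_yyy^T\|_{\rm op}\le32B$. Let $f$ be a polynomial of degree at most $d$. Apply the Efron–Stein inequality, using the Gaussian Poincaré inequality for $N$ and Taylor's formula for the resampling of each $X_k$. With (3), this gives
$$\operatorname{Var}_pf\le\mathbb E_p\|\nabla f\|^2+d\sum_{j=1}^d\mathbb E_p\sum_y\langle\nabla^jf,y^{\otimes j}\rangle^2\le C\sum_{j=1}^d\mathbb E_p\|\nabla^jf\|^2. \tag{4}$$

We show by induction on $d$ that $\mathbb E_pf^2\le C_d\,\mathbb E_qf^2$. The case $d=0$ is trivial. Let $\mathbb E_qf^2=1$. The Hermite expansion gives $\mathbb E_q\|\nabla^jf\|^2\le d^j$, so (4) and the induction hypothesis bound $\operatorname{Var}_pf$. The event $|f|\le\sqrt{2/\varepsilon}$ has $p$-probability at least $\varepsilon/2$. Chebyshev's inequality then bounds $|\mathbb E_pf|$, which completes the induction.

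By the Cauchy–Schwarz inequality,
$$|\mathbb E_pf-\mathbb E_qf|^2\le2\Delta\,(\mathbb E_pf^2+\mathbb E_qf^2)\le C\Delta\,\mathbb E_qf^2.$$
Taking $f=\langle A,H_j\rangle$ for arbitrary tensors $A$ shows that $\|\mathbb E_pH_j\|\le C_j\sqrt\Delta$ for $j\ge1$. By (1), $D_j$ is a fixed linear combination of symmetrized tensor products of $\mathbb E_pH_1,\dots,\mathbb E_pH_j$. ∎

**Lemma 2 (Bound for the fourth cumulant).** *A centered $(n,K,4)$-code satisfies $\|D_4\|^2\ge4(\operatorname{tr}\Sigma)^4/(3K)^3$. If the codebooks are $(x_k,-x_k)$, then*
$$\|D_4\|^2=4\sum_{k,l}\langle x_k,x_l\rangle^4\ge4\sum_k\|x_k\|^8\ge\frac{4(\operatorname{tr}\Sigma)^4}{K^3}.$$

*Proof.* For each codebook, there are at most three vectors $y_l$ such that its covariance is $\sum_ly_ly_l^T$ and its fourth cumulant is $-b\sum_ly_l^{\otimes4}$ with $b\ge2$:

- For codewords $\pm x$, take $y_1=x$ and $b=2$.
- For three codewords $x_l$, take $y_l=x_l/\sqrt3$ and $b=3$. Indeed, three numbers $a_l$ with sum zero satisfy $(\sum a_l^2)^2=2\sum a_l^4$.
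- Four codewords with sum zero can be written as $\epsilon_1y_1+\epsilon_2y_2+\epsilon_1\epsilon_2y_3$ with $\epsilon_1,\epsilon_2=\pm1$. Expanding the fourth power gives $b=2$.

Cumulants add over transmitters, and $\langle y^{\otimes4},y'^{\otimes4}\rangle=\langle y,y'\rangle^4\ge0$. Keep the diagonal terms and apply Hölder's inequality. ∎

**Lemma 3 (Limit law of the quartic test).** *Consider codes with codebooks $(x_k,-x_k)$ such that $\max_k\|x_k\|\to0$, $\|D_2\|$ is bounded and $\|D_4\|^2/24\to\sigma^2\in(0,\infty)$. Then $T=\langle D_4,H_4(Z)\rangle/24$ converges in law to $\mathcal N(0,\sigma^2)$ under $q$ and to $\mathcal N(\sigma^2,\sigma^2)$ under $p$.*

*If also $D_2=0$, then $\|\mathbb E_pH_j\|^2/j!$ tends to $\sigma^{2m}/m!$ for $j=4m$, and to zero for all other $j$.*

*Proof.* The odd $D_j$ vanish. For even $j\ge6$,
$$\|D_j\|^2=C_j\sum_{k,l}\langle x_k,x_l\rangle^j\le C_j\max_k\|x_k\|^{2j-8}\|D_4\|^2\to0.$$
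Regard $D_4=-2\sum_kx_k^{\otimes4}$ as a matrix with $r$ row indices and $4-r$ column indices, where $1\le r\le3$. By (3) and the Cauchy–Schwarz inequality, its operator norm is at most
$$2\|\Sigma\|_{\rm op}\max_k\|x_k\|^2\to0. \tag{5}$$

To compute $\mathbb E_pT^m$, differentiate the identity
$$\mathbb E_p\prod_{i=1}^me^{\langle w_i,Z\rangle-\langle w_i,w_i\rangle/2}=\exp\Big(\sum_{i<l}\langle w_i,w_l\rangle\Big)F\Big(\sum_iw_i\Big)$$
at zero. The result is a sum over the partitions of the $4m$ indices of $m$ copies of $D_4/24$. A block of size $j$ is contracted with $D_j$. If a block consists of two indices from different copies, there is a further term in which they are contracted with each other.

No term pairs two indices of the same tensor, so each term is at most the product of the norms of its tensors. Terms containing some $D_j$ with $j\ge5$ therefore tend to zero. So do terms in which a copy shares one, two or three indices with another tensor: contract these two tensors first and use (5).

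In the remaining terms, each copy is fully contracted with one $D_4$, or with another copy in one of $24$ ways. Either possibility contributes the factor $\|D_4\|^2/24$. Hence $\mathbb E_pT^m$ converges to the $m$-th moment of $\mathcal N(\sigma^2,\sigma^2)$. Under $q$, only contractions between copies occur, and we obtain the moments of $\mathcal N(0,\sigma^2)$.

Finally, $\mathbb E_pH_j$ is the sum, over all partitions of $j$ indices, of the corresponding tensor products of the $D_i$. If $D_2=0$, only partitions into blocks of size four contribute in the limit. For $j=4m$ there are $(4m)!/(24^mm!)$ of them. Each term has squared norm $\|D_4\|^{2m}$, and distinct terms are asymptotically orthogonal by (5). ∎

**Lemma 4 (Bound for the second moment).** *Let $e_1,\dots,e_{nL}$ be the vectors of $L$ orthonormal bases of $\mathbb R^n$, with $\sum_{k,l}\langle e_k,e_l\rangle^4=O(L^4)$. For every fixed $s\in(0,1)$, the code with codebooks $\pm\sqrt{s/L}\,e_k$ has $\mathbb E|F(W)|^2=O(1)$.*

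*Proof.* The hypothesis implies $L\ge cn^{1/3}$. With $y_k=\sqrt{s/L}\,\langle e_k,W\rangle$, we have
$$|F(W)|^2=\exp\sum_ku(y_k),\qquad u(y):=2\log|\cosh y|-\operatorname{Re}y^2.$$
Since $|\cosh y|\le e^{(\operatorname{Re}y)^2/2}$, we have $u(y)\le|y|^2$. For $|y|<\pi/2$, the function $u$ is the real part of a power series beginning with $y^4$.

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one on $[0,1]$ and to zero on $[2,\infty)$. For $r\le1/2$, put $g(y)=u(y)\chi(|y|/r)$ and $\Psi(W)=\sum_kg(y_k)$. Identifying $\mathbb C$ with $\mathbb R^2$, we have $\|\nabla g(y)\|\le C|y|^3$ and $\|\nabla^2g\|\le Cr^2$, with $C$ independent of $r$. As $\sum_ke_ke_k^T=LI$, the function $\|\nabla\Psi\|$ is $Cr^2$-Lipschitz.

All angular frequencies of $g$ have modulus at least four. Its Hermite expansion with respect to the law of $y_k$ therefore begins in degree four or later, and that of $\nabla g$ in degree three or later. Thus $\mathbb E\Psi=0$. Since $y_k$ and $y_l$ have correlation $\langle e_k,e_l\rangle$, Mehler's formula gives
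$$|\mathbb E\,\nabla g(y_k)\cdot\nabla g(y_l)|\le|\langle e_k,e_l\rangle|^3\,\mathbb E\|\nabla g(y_1)\|^2\le CL^{-3}|\langle e_k,e_l\rangle|^3.$$
Consequently,
$$\mathbb E\|\nabla\Psi\|^2=\frac sL\sum_{k,l}\langle e_k,e_l\rangle\,\mathbb E\,\nabla g(y_k)\cdot\nabla g(y_l)=O(1).$$

Choose $a>1$ with $as<1$, and let $a'$ be its conjugate exponent. The first inequality of Theorem 2 gives $\mathbb Ee^{a'\Psi}\le\mathbb E\exp(Ca'^2\|\nabla\Psi\|^2)$. By the second, applied to $\|\nabla\Psi\|$, this is bounded if $r$ is a sufficiently small constant.

The remainder $u-g$ vanishes for $|y|\le r$ and is at most $|y|^2$ elsewhere. The $y_k$ from one basis are independent, and $L|y_1|^2/s$ is a standard exponential variable. Hölder's inequality over the $L$ bases gives
$$\mathbb Ee^{a\sum_k(u-g)(y_k)}\le\big(\mathbb Ee^{aL(u-g)(y_1)}\big)^n\le(1+Ce^{-cL})^n\to1.$$
One more application of Hölder's inequality combines the two bounds. ∎

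We turn to five codewords. All constants in Lemmas 5–8 are absolute. Let $\mathcal U$ be the class of real random variables that are uniform on a sequence of at most five points. For $U\in\mathcal U$, define the multiset
$$\mathcal V(U):=\{-\zeta^{-2}:\ \mathbb Ee^{\zeta U}=0,\ \operatorname{Im}\zeta>0\}.$$
The moment generating function is entire of order at most one, and its zeros form nonreal conjugate pairs. Hadamard's factorization therefore gives the even cumulants as
$$\kappa_{2j}(U)=2(-1)^{j+1}(2j-1)!\,S_j(U),\qquad S_j(U):=\sum_{v\in\mathcal V(U)}\operatorname{Re}v^j. \tag{6}$$
Note that $\mathcal V(aU)=a^2\mathcal V(U)$ for $a>0$ and that $\mathcal V(-U)=\overline{\mathcal V(U)}$.

Put $\phi_0=\arctan((\log2)/\pi)=0.2171\ldots$ and $\phi_1=\arctan0.17<\phi_0$. We use the closed sectors
$$\mathcal D=\{|v|\le1,\ |\arg v|\le2\phi_0\},\qquad\mathcal D'=\{|v|\le1,\ |\arg v|\le2\phi_1\}.$$

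**Lemma 5 (Placing the dominant zero).** *For every nonzero $v\in\mathcal D$, there is $U_v\in\mathcal U$ such that $\mathcal V(U_v)$ consists of $v$ and further points $v'\in\frac34|v|\mathcal D'$ with $\sum|v'|\le3|v|$.*

The proof is in the appendix. We choose these variables so that $U_{a^2v}=aU_v$ for $0\le a\le1$, with $U_0=0$.

**Lemma 6 (Signs of cumulants).** *For every $j\ge2$, the function $S_j$ takes both signs on $\mathcal U$.*

*Proof.* The zeros of $\cosh\zeta$ are imaginary, so a uniform sign has $S_j>0$. It remains to find negative values.

For $j=2,3$, take $U$ uniform on $(0,0,0,0,1)$, with variance $b=4/25$. Then $\kappa_4=b(1-6b)>0$ and $\kappa_6=b(1-30b+120b^2)<0$. By (6), $S_2<0$ and $S_3<0$. This is the only place where five points are needed.

For $4\le j\le7$, take $U$ uniform on $(0,0,1)$. Its zeros are $\log2+i\pi l$ with $l$ odd. The corresponding points satisfy $\arg v_1=2\phi_0$ and $|v_l/v_1|\le1.05/l^2$. As $2j\phi_0\in[1.73,3.05]$,
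$$S_j/|v_1|^j\le\cos1.73+\sum_{l\ge3}(1.05/l^2)^4<-0.15+0.001<0.$$

For $j\ge8$, the point $v=e^{i\pi/j}$ lies in $\mathcal D$, and Lemma 5 gives $S_j(U_v)\le-1+3(3/4)^{j-1}<0$. ∎

To cancel many cumulants with few variables, we need a quantitative version of Lemma 6 for linear combinations.

**Lemma 7 (Bound for combinations of cumulants).** *There is an integer $A_0$ with the following property. For every integer $t\ge2$, there is a set $\Omega\subset\mathcal U$ which contains a nonzero multiple of a uniform sign and is closed under multiplication by numbers in $[0,1]$, such that every real linear combination $P=\sum_{j=2}^tc_jS_j$ satisfies*
$$\sup_\Omega|P|\le t^{A_0}\sup_\Omega P<\infty.$$

*Proof.* Let $r=\varepsilon t^{-4}$, with a small absolute $\varepsilon>0$ chosen below, and put
$$\Omega=\{U_v:v\in\mathcal D\}\cup\{U\in\mathcal U:|U|\le\sqrt r\}.$$
If $|U|\le1$ and $|\zeta|\le3/2$, then $\operatorname{Re}\mathbb Ee^{\zeta U}\ge e^{-3/2}\cos(3/2)>0$. Cauchy's estimate for $\log\mathbb Ee^{\zeta U}$ then gives
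$$|S_j(U)|\le C\qquad\text{for all }j\text{ and all }U\in\mathcal U\text{ with }|U|\le1. \tag{7}$$
Together with Lemma 5, this shows that $P$ is bounded on $\Omega$. We will show that $P\ge-1$ on $\Omega$ implies $|P|\le t^{A_0}$ on $\Omega$. Applying this to $-P/b$ for every $b>\sup_\Omega P\ge0$ proves the lemma.

*Step 1: growth between scales.* Suppose $P\geq-1$ on $\Omega$. Let $h(v)=\operatorname{Re}\sum_jc_jv^j$, so that $P(U)=\sum_{v\in\mathcal V(U)}h(v)$. Define the nondecreasing function
$$m(\rho)=\rho\sup\{|h(v)|/|v|:\ 0\ne v\in\rho\mathcal D'\}.$$
For $0<\rho\le1$ and $v\in\rho\mathcal D$, Lemma 5 gives
$$|P(U_v)-h(v)|\le4m(3\rho/4). \tag{8}$$
Hence the harmonic function $g_\rho=h+1+4m(3\rho/4)$ is nonnegative on $\rho\mathcal D$, and $g_\rho(\rho/2)\le1+5m(3\rho/4)$.

The set $\{v\in\rho\mathcal D':\rho/2\le|v|\le0.9\rho\}$ is a compact subset of the interior of $\rho\mathcal D$. Harnack's inequality on this set, whose constant does not depend on $\rho$, gives
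$$1+m(0.9\rho)\le C\big(1+m(0.75\rho)\big).$$
By iteration, there is an absolute positive integer $J$ such that
$$1+m(3/4)\le Cr^{-J}(1+m(r)). \tag{9}$$

*Step 2: the smallest scale.* Apply Theorem 3 repeatedly to the polynomial $h$ on $[0,3/4]$. This gives $|c_j|\le(3t^2)^jm(3/4)$. Since $3t^2r\le1/2$ for small $\varepsilon$, it follows from (9) that
$$\tau:=\sum_{j>2J}|c_j|r^j\le(3t^2r)^{2J}m(3/4)\le C(9\varepsilon)^J(1+m(r)). \tag{10}$$
Set $c_j=0$ for $j>t$. For $|U|\le1$, the inequality $P(\sqrt r\,U)\ge-1$ and (7) imply
$$\sum_{j=2}^{2J}c_jr^jS_j(U)\ge-1-C\tau.$$

Every nonzero combination $\sum_{j=2}^{2J}b_jS_j$ is negative at some $U\in\mathcal U$ with $|U|\le1$. To see this, use Lemma 6 to make its lowest nonzero term negative, and then scale $U$ down until that term dominates. By compactness and homogeneity, the infimum of the combination over such $U$ is at most $-c\sum_j|b_j|$. Taking $b_j=c_jr^j$, we obtain
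$$m(r)\le\sum_j|c_j|r^j\le C(1+\tau).$$
None of these constants depends on $\varepsilon$. For small $\varepsilon$, (10) now gives $m(r)\le C$ and $\sum_j|c_j|r^j\le C$. Thus $|P(U)|\le C$ for $|U|\le\sqrt r$, and (9) gives $m(3/4)\le Ct^{4J}$.

*Step 3: the boundary of the sector.* Let $g_1$ attain its maximum over $\mathcal D$ at $v_*$, and put $\omega(\beta)=g_1(\frac12+\beta(v_*-\frac12))$ for $0\le\beta\le1$. By convexity, $\mathcal D$ contains a disc of radius $c(1-\beta)$ around the point in question. The gradient bound for nonnegative harmonic functions gives $\omega'(\beta)\le C\omega(\beta)/(1-\beta)$, so $\omega(\beta)\le(1-\beta)^{-C}\omega(0)$.

On the other hand, $\omega$ is a polynomial of degree at most $t$. Theorem 3 gives $\omega(1-1/(4t^2))\ge\omega(1)/2$. Hence
$$\max_{\mathcal D}g_1\le2(4t^2)^C\big(1+5m(3/4)\big).$$
Together with (8) and Step 2, this bounds $|P(U_v)|$ by a fixed power of $t$. ∎

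**Lemma 8 (Exact cancellation).** *For every $t\ge2$, there is a sum $Y$ of at most $t^C$ independent centered variables from $\mathcal U$ whose moments up to order $2t+1$ equal those of $\mathcal N(0,1)$.*

*Proof.* Let $d=t-1$, $\mathbf S=(S_2,\dots,S_t)$, and take $\Omega$ from Lemma 7. The set $\mathbf S(\Omega)$ is bounded. It spans $\mathbb R^d$, because the multiples of a uniform sign give a Vandermonde system. Let $\mathcal B$ be the closed convex hull of $\pm\mathbf S(\Omega)$, and use the norm with unit ball $\mathcal B$ throughout this proof. By Lemma 7 and the separation theorem,
$$t^{-A_0}\mathcal B\subset\overline{\operatorname{conv}}\,\mathbf S(\Omega). \tag{11}$$
We first build an adjustable family of variables which can absorb rounding errors.

The curve $a\mapsto\mathbf S(aU)$ is a polynomial of degree at most $2t$. For $U\in\Omega$, Theorem 3 bounds its $k$-th derivative on $[0,1]$ by $(8t^2)^k$. Among all first derivatives of these curves on $[0,1]$, choose
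$$b_i=\frac{d}{da}\mathbf S(aU_i)\Big|_{a=a_i},\qquad i=1,\dots,d,$$
whose determinant is at least half the supremum in absolute value. Each $\mathbf S(U)$ is an integral of such derivatives over $[0,1]$. So the $b_i$ form a basis, and Cramer's rule shows that every point of $\mathcal B$ has coordinates of modulus at most $2$ in this basis.

Let $\eta=1/(256t^5)$ and $\Gamma(\alpha)=\sum_i\mathbf S((a_i+\alpha_i)U_i)$ for $\alpha\in[-\eta,\eta]^d$. By Taylor's formula, $\Gamma(\alpha)-\Gamma(0)-\sum_i\alpha_ib_i$ has norm at most $d(8t^2\eta)^2$, and hence coordinates of modulus at most $\eta/2$. By Brouwer's fixed point theorem, $\Gamma(\alpha)-\Gamma(0)$ takes every value whose coordinates have modulus at most $\eta/2$. In particular,
$$\Gamma([-\eta,\eta]^d)\supset\Gamma(0)+\tfrac\eta4\mathcal B. \tag{12}$$

Put $\nu_1=4(t+2)/\eta$ and $\nu_2=\nu_1t^{A_0+1}$. Since $\Gamma(0)\in t\mathcal B$, (11) and Carathéodory's theorem show that $-\nu_1\Gamma(0)$ is within distance one of a combination of $t$ points of $\mathbf S(\Omega)$ with nonnegative coefficients of sum $\nu_2$. Round the coefficients down, and add the point of one nonconstant variable from $\Omega$. We obtain a sum $\mathbf y$ of at most $\nu_2+1$ points of $\mathbf S(\Omega)$ with
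$$\mathbf y+\nu_1\Gamma(0)\in(t+2)\mathcal B.$$
By (12), some $\alpha$ satisfies $\mathbf y+\nu_1\Gamma(\alpha)=0$.

This gives at most $t^C$ variables from $\mathcal U$, not all constant, whose cumulants of orders $4,6,\dots,2t$ add up to zero. Take them independent and centered. Add an independent reflected copy of each, which cancels all odd cumulants, and scale the sum to unit variance. ∎

**Lemma 9 (Test against one transmitter).** *Let $\rho\ge1$ and $2\le M\le e^{\rho^2}$. Let $U$ be uniform on a sequence of at most $M$ real numbers with diameter at least $24(\log M)/\rho$. There is a function $\varphi$ with $|\varphi|\le e^{6\rho^2}$ such that $\mathbb E\varphi(U+y)\le0$ for every $y\in\mathbb R$, while $\mathbb E\varphi(G)\ge1/2$ for $G\sim\mathcal N(0,1)$.*

*Proof.* We may assume $\mathbb EU=0$. Put $b=\max|U|\ge12(\log M)/\rho$. We first show that $\mathbb Ee^{\zeta U}$ has a zero with $|\zeta|\le\rho$.

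Otherwise $\psi(\zeta)=\log\mathbb Ee^{\zeta U}$ is analytic on a closed disc of some radius $r>\rho$, where $\operatorname{Re}\psi\le br$. Its Taylor coefficients of orders $0$ and $1$ vanish. By the Borel–Carathéodory inequality, the coefficient of order $j$ has modulus at most $2br^{1-j}$. So $|\psi(\pm r/4)|\le br/6$. But one of these two values is at least $br/4-\log M$. This gives $r\le\rho$, a contradiction.

With this zero $\zeta$, let $h(z)=\operatorname{Re}e^{\zeta z-\zeta^2/2}$ and $B=e^{9\rho^2/2}$. Define $\varphi(z)=h(z)$ for $|z|\le4\rho$, where $|h|\le B$, and $\varphi(z)=-MB$ otherwise. If all values of $U+y$ lie in $[-4\rho,4\rho]$, then $\mathbb E\varphi(U+y)=0$. If not, then $\mathbb E\varphi(U+y)\le B-MB/M=0$.

Finally, $\mathbb Eh(G)=1$, $\mathbb Eh(G)^2\le e^{\rho^2}$ and $\mathbb P(|G|>4\rho)\le e^{-8\rho^2}$. Hence $\mathbb E\varphi(G)\ge1-e^{-7\rho^2/2}-e^{-5\rho^2/2}\ge1/2$. ∎

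*Proof of Theorem 4.* (a) Consider an $(n,K,4)$-code with distance $\Delta\le1-\varepsilon$, and take the projection of Lemma 1 with $\theta=1/2$. Since $|\operatorname{tr}D_2|\le\sqrt n\,\|D_2\|$, it has $\operatorname{tr}\Sigma\ge sn/2-O(\sqrt n)$. Lemmas 1 and 2 give, for large $n$,
$$n^4/K^3\le C\Delta,$$
where $C$ depends only on $\varepsilon$ and $s$. Thus $\delta\to0$ forces $K/n^{4/3}\to\infty$, and $K/n^{4/3}\to0$ forces $\delta\to1$. The other two implications follow from the monotonicity of $\delta$ and Theorem 5, which is proved independently below.

(b) Take $Y$ from Lemma 8 with $t=\lceil\log n\rceil$, and let $\nu\le t^C$ be its number of summands. Each summand is bounded by $\sqrt5$ times its standard deviation, so $|Y|\le\sqrt{5\nu}$. Put $L=\lceil15\nu s/(1-s)\rceil$. Assign to each channel use its own $L\nu$ transmitters, which are silent at all other times and together send the sum of $L$ independent copies of $\sqrt{s/L}\,Y$.

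For a Borel set $E\subset\mathbb R$, let $f(x)$ be its probability under $\mathcal N(x,1-s)$. Differentiating the density gives $|f^{(k)}|\le\sqrt{k!}\,(1-s)^{-k/2}$. Following Lindeberg, replace the copies of $Y$ one by one with standard normal variables. By Taylor's formula with $k=2t+2$, each replacement changes the expectation of $f$ by at most
$$\frac1{\sqrt{k!}}\left(\frac{s}{(1-s)L}\right)^{k/2}\Big((5\nu)^{k/2}+\sqrt{k!}\Big)\le2\cdot3^{-t}.$$
The channel uses are independent, so the distance of the code is at most $2nL3^{-t}\to0$. It has $nL\nu=O(n(\log n)^{2C})$ transmitters, and $A=2C+1$ suffices. ∎

*Proof of Theorem 5.* Put $\sigma_0^2=s^4/(6\gamma^3)$. The claimed limit is $1-2\mathcal Q(\sigma_0/2)$.

For the converse, take codes along a subsequence whose distances converge to $\liminf\delta(n,K,2)$. We may assume that this limit is less than one. Fix $\theta\in(0,1)$ and apply Lemma 1. The projected codebooks are $(x_k,-x_k)$, and $\sum_k\|x_k\|^8$ is bounded by Lemma 2. After we project out the $\lceil\sqrt n\rceil$ longest $x_k$, we have $\max_k\|x_k\|\to0$.

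The norms $\|D_2\|$ and $\|D_4\|$ remain bounded, so $\operatorname{tr}\Sigma\ge(1-\theta)sn-O(\sqrt n)$. Along a further subsequence, Lemma 2 gives $\|D_4\|^2/24\to\sigma^2\ge(1-\theta)^4\sigma_0^2$. By Lemma 3,
$$p(T>\sigma^2/2)-q(T>\sigma^2/2)\to1-2\mathcal Q(\sigma/2).$$
Letting $\theta\to0$ proves the lower bound.

For the direct part, put $L=\lfloor K/n\rfloor$. For $L$ independent uniformly random orthonormal bases,
$$\mathbb E\sum_{k,l}\langle e_k,e_l\rangle^4=nL+L(L-1)\frac{3n}{n+2}.$$
So we can fix bases for which the sum lies between $nL$ and $nL+3L^2$. Use the code of Lemma 4, leaving the remaining transmitters silent. It has $D_2=0$ and $\|D_4\|^2/24\to\sigma_0^2$.

Replacing $s$ by some $s'\in(s,1)$ replaces $F(w)$ by $F(\sqrt{s'/s}\,w)$. Lemma 4 and (2) therefore show that $\sum_j(s'/s)^j\|\mathbb E_pH_j\|^2/j!$ is bounded. Let $\Lambda=p/q$. Lemma 3 and dominated convergence in (2) give $\mathbb E_q\Lambda^2\to e^{\sigma_0^2}$. In particular, $\Lambda$ is uniformly integrable.

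Let $(T_*,\Lambda_*)$ be any subsequential limit in law of $(T,\Lambda)$ under $q$. The two limit laws in Lemma 3 imply
$$\mathbb E(\Lambda_*\mid T_*)=e^{T_*-\sigma_0^2/2}.$$
This variable has second moment $e^{\sigma_0^2}$, while $\mathbb E\Lambda_*^2\le e^{\sigma_0^2}$ by Fatou's lemma. Hence $\Lambda_*$ equals its conditional expectation, and
$$\|p-q\|_{\rm TV}=\tfrac12\mathbb E_q|\Lambda-1|\to\tfrac12\mathbb E\big|e^{T_*-\sigma_0^2/2}-1\big|=1-2\mathcal Q(\sigma_0/2).\qquad∎$$

*Proof of Theorem 6.* (a) Take a code with distance at most $2/3$. We begin with the usual volume bound. Under $p$, the output is within squared distance $(1-s)(n+n^{2/3})$ of one of at most $M^K$ sums of codewords with probability $1-o(1)$. Under $q$, this event and $\|Z\|^2\ge n-n^{2/3}$ therefore hold together with probability at least $1/3-o(1)$. On the part of this set near a given sum $x$, the density of $q$ is at most $e^{-nR_s+o(n)}$ times that of $\mathcal N(x,(1-s)I)$. Hence
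$$K\log M\ge nR_s-o(n).$$

Put $\rho^2=(\log n)/20$. The volume bound excludes $M=1$ and proves the claim if $\log M>\rho^2$. So assume $2\le M\le n^{1/20}$, and let $a=24(\log M)/\rho$ and $m=\lfloor n/(2M)\rfloor$.

Starting from $V_0=\mathbb R^n$, perform the following step for $i=1,\dots,m$, as long as it is possible. Choose a transmitter $k_i$ with two codewords whose difference has a projection of length at least $a$ onto $V_{i-1}$. Let $e_i$ be the unit vector along this projection. Let $V_i$ be the subspace of $V_{i-1}$ orthogonal to all differences of codewords of $k_i$.

Suppose that all $m$ steps are possible. The $e_i$ are orthonormal, and $\langle Z,e_j\rangle$ does not depend on $X_{k_i}$ for $j>i$. Take $\varphi_i$ from Lemma 9 for $U=\langle X_{k_i},e_i\rangle$, and put $\xi_i=\varphi_i(\langle Z,e_i\rangle)$. Conditioning on the noise and all inputs other than $X_{k_i}$ gives
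$$\mathbb E_p(\xi_i\mid\xi_{i+1},\dots,\xi_m)\le0.$$
Under $q$, the $\xi_i$ are independent with means at least $1/2$. Since $|\xi_i|\le n^{0.3}$ and $m\ge cn^{0.95}$, the Azuma–Hoeffding inequality shows that the event $\sum_i\xi_i>m/4$ has $p$-probability $o(1)$ and $q$-probability $1-o(1)$. This contradicts the bound on the distance.

So the procedure stops early. After also projecting out the mean, we have a centered projection of dimension $n'\ge n/2$ in which every codebook has diameter less than $a$. Thus $\mathbb E\|\sum_kX_k\|^2\le Ka^2$.

If $Ka^2\le sn/16$, then $\|\sum_kX_k\|^2\le sn'/2$ with probability at least $3/4$. The event $\|Z\|^2\le(1-s/4)n'$ then has $p$-probability at least $3/4-o(1)$ and $q$-probability $o(1)$, again a contradiction. Therefore $Ka^2>sn/16$, which is the claim.

(b) Divide the $n$ channel uses into $K$ blocks, each of length $d=n/K+O(1)$. Each transmitter uses its own block, with $M$ codewords drawn independently from $\mathcal N(0,sI_d)$. Let $i$ be the information density of a block under this input. The standard soft-covering estimate [25], which follows from Jensen's inequality over the unsent codewords, bounds the expected Kullback–Leibler divergence of the block from its target by
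$$\mathbb E\log\Big(1+\frac{e^i}M\Big)\le\frac{\mathbb Ee^{\rho i}}{\rho M^\rho}=\frac{e^{d\rho R_s}(1-\rho^2s)^{-d/2}}{\rho M^\rho}.$$
For the equality, note that the information density of one channel use has the law of $R_s+\sqrt s\,G_1G_2$, with independent standard normal $G_1,G_2$.

By assumption, $\lambda':=\rho(R-R_s)+\frac12\log(1-\rho^2s)>\lambda$. Divergences add over the blocks, so some code has divergence at most $CKe^{-\lambda'n/K}\le Cn^{1-\lambda'/\lambda}\to0$. Pinsker's inequality completes the proof. ∎

## Appendix

*Proof of Lemma 5.* Let $U$ be uniform on $(1,u,-u)$, where $0\le u\le1/3$. A zero $\zeta=x+iy$ of its moment generating function, with $y>0$, satisfies $e^\zeta=-2\cosh(u\zeta)$. Comparing moduli and imaginary parts gives
$$\tfrac14e^{2x}=\sinh^2(ux)+\cos^2(uy),\qquad -e^x\sin y=2\sinh(ux)\sin(uy). \tag{13}$$
The corresponding point of $\mathcal V(U)$ has modulus $|\zeta|^{-2}$ and argument $2\arctan(x/y)$.

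For $x\ge0.8$ we have $e^x>2\cosh(x/3)$, so there is no zero. For $x\le-0.8$, the first equation in (13) gives $u|x|\le0.225$ and $|\cos(uy)|\le0.225$. The latter implies $uy\ge1.34$, so $|x|\le0.17y$. Every zero therefore satisfies
$$x<0.8,\qquad|x|\le\max(0.8,\ 0.17y). \tag{14}$$

There is no zero with $5\pi/4\le y\le3\pi/2$. In that range $\sin(uy)\ge0$, so the second equation in (13) would force $x>0$ and
$$1/\sqrt2\le2\sinh(0.8/3)<0.55.$$

Consequently, no zero lies on the boundary of the rectangle $[-1,1]\times[0,5\pi/4]$, for any $u\in[0,1/3]$. For $u=0$, the rectangle contains exactly one zero, $\log2+i\pi$. By the argument principle, it contains exactly one zero $\zeta_1$ for every $u$, and $\zeta_1$ depends continuously on $u$. For $u=1/3$, we have $\zeta_1=i\pi$. So the argument of $v=-\zeta_1^{-2}$ takes every value in $[0,2\phi_0]$. Fix $u$ giving the desired value.

By (14), $|\zeta_1|^2\le0.64+25\pi^2/16<16.1$. Every other zero in the upper half-plane has $y>3\pi/2$, and hence $|\zeta|^2>22.2$ and $|x|\le0.17y$. The other points $v'$ of $\mathcal V(U)$ thus lie in $\frac34|v|\mathcal D'$.

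These points satisfy $\operatorname{Re}v'\ge|v'|\cos2\phi_1\ge0.94|v'|$, and $\operatorname{Re}v\ge0$. By (6) with $j=1$,
$$0.94\sum|v'|\le S_1(U)=\frac{\operatorname{Var}U}2=\frac19+\frac{u^2}3\le\frac4{27}.$$
Hence $\sum|v'|<0.16<3/16.1<3|v|$. Scaling and reflecting $U$ yields all nonzero $v\in\mathcal D$. ∎
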